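# The strongest optimality condition in terms of convexificators for multiobjective bilevel programming problems with equilibrium constraints, and when it is decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the strongest necessary optimality condition that can be stated in terms of convexificators for a multiobjective bilevel programming problem with equilibrium constraints. The upper level data are locally Lipschitz with bounded upper semi-regular convexificators, and the lower level problem is given. The condition asks for a continuous field of multipliers. Whenever it holds, some problem with the same convexificators has a local solution at the reference point.

Suppose that the convexificators are finite and that the graph of the lower level solution map is polyhedral to first order. Then the condition says that an explicit simplicial map into the sphere of dimension $m-1$ has an extension, where $m$ counts the upper level equality constraints and complementarity pairs. For rational data, we prove that the condition is algorithmically decidable if and only if $m$ is even or $m=1$. It is PSPACE-hard for every $m\ge1$.

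Undecidability already occurs with linear objectives, a follower who projects onto an orthant, and three equality constraints with two-point convexificators, under the linear independence constraint qualification. Hence no algorithmically checkable multiplier rule uses all the information contained in convexificators. In the absence of constraint qualifications, the same holds for the gradients of smooth programs with complementarity constraints.

**Keywords** Multiobjective bilevel programming · Equilibrium constraints · Necessary optimality conditions · Convexificators · Extension problem · Undecidability

**Mathematics Subject Classification** 90C29 · 90C33 · 90C46 · 49J52 · 55S36

## 1 Introduction

Bilevel programs and programs with equilibrium constraints have nonconvex feasible sets even to first order. Their theory therefore contains a long sequence of stationarity concepts. For smooth data, these include the concepts of Luo et al. (1996), Scheel and Scholtes (2000) and Ye (2005), the direction-dependent multipliers of Gfrerer (2014), and the refinements of M-stationarity by Harder (2021) and Wang and Biegler (2026).

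For nonsmooth data, the convexificators of Jeyakumar and Luc (1999) are attractive because they can be much smaller than the Clarke subdifferential. Babahadda and Gadhi (2006) applied them to bilevel programs. Ardali et al. (2016) and Pandey and Mishra (2016) applied them to equilibrium constraints. Su et al. (2021) combined the two structures in a multiobjective problem, denoted (MBPP), for which they stated a multiplier rule and duals of Wolfe and Mond–Weir type.

Such results all try to recognize from the convexificators that a point is not optimal. We ask where this program ends: what is the strongest condition of this kind, and is it a multiplier rule? Call a list of convexificators *compatible* if at least one problem having these convexificators, and the given lower level, has a local solution at the reference point. Compatibility is a necessary condition, and it implies every other necessary condition that uses the same information. For ordinary nonlinear programs it is exactly the Fritz John rule (Corollary 1). For (MBPP), with Lipschitz data and bounded upper semi-regular convexificators, we prove the following.

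1. For an arbitrary lower level, compatibility is equivalent to the existence of a continuous field of multipliers (Theorem 1).
2. For finite convexificators and a lower level that is polyhedral to first order, it is equivalent to an extension problem for a map into a sphere (Theorem 2).
3. Every finite extension problem for maps into a sphere of positive dimension occurs in this way. It does so with the follower $y=x^+$ and under the linear independence constraint qualification (Theorem 3).
4. In the setting of Theorem 2 with rational data, compatibility is decidable exactly when the number $m$ of equality constraints and complementarity pairs is even or equals one (Theorem 4).

Consequently, every checkable multiplier rule accepts points whose convexificators already prove that they are not optimal.

Several ideas come from earlier work. Fixed point proofs of multiplier rules from pointwise information are due to Halkin (1974), and Ioffe (1993) obtained such rules with small convex subdifferentials. Judging a necessary condition by whether a perturbation of the data makes the point optimal is the idea of quasi-extremality of Agrachev and Gamkrelidze (1991). The closest work in method is Franek and Krčál (2015). They related zeros that survive uniformly bounded perturbations to the extension problem, in both directions, and deduced undecidability. The topological decision theorems that we use, including the role of parity, are those of Čadek et al. (2014) and Vokřínek (2017). Our contribution is to identify the strongest first-order condition with an extension problem, and to realize all these problems in very simple bilevel programs.

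Section 2 collects definitions and quoted results. Section 3 derives the optimality conditions. Section 4 applies them to the completeness of multiplier rules.

## 2 Preliminaries and definitions

We write $I_q=\{1,\dots,q\}$ and $t^\pm=\max\{\pm t,0\}$, componentwise for vectors. The negative polar of a cone $X$ is $X^\circ$, and $\operatorname{med}$ is the median of three numbers. With $w=(x,y)\in\mathbb R^n$, consider

$$
\begin{aligned}
\text{Minimize}\quad&F(w)=(F_1(w),\dots,F_q(w))\\
\text{subject to}\quad&g(w)\le0,\quad h(w)=0,\\
&G(w)\ge0,\quad H(w)\ge0,\quad G(w)^TH(w)=0,\\
&y\in S(x),
\end{aligned}\tag{MBPP}
$$

where $S(x)$ is the solution set of a lower level problem. The maps $F,g,h,G,H$ are Lipschitz near the reference point. We put $\Omega=\operatorname{gph}S$.

The reference point is feasible. We take it to be $0$ and assume $F(0)=0$. Inactive inequalities are dropped. A complementarity pair with one positive member is replaced by the equation for the other member. These steps do not change the problem locally, and afterwards all functions vanish at $0$.

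Let $h$ have $b$ components, let $G$ and $H$ have $p$ components each, and set $m=b+p$. The equality and equilibrium constraints then read $c(w)=0$, where

$$c=(h_1,\dots,h_b,\min\{G_1,H_1\},\dots,\min\{G_p,H_p\}).$$

**Definition 1** The origin is a *local weak efficient solution* if no feasible $w$ near $0$ has $F_r(w)<0$ for all $r$. It is a *strict local solution* if no feasible $w\ne0$ near $0$ has $F(w)\le0$.

**Definition 2** (Jeyakumar and Luc 1999; Dutta and Chandra 2004) Let $\varphi(0)=0$, and let $\partial^*\varphi\subset\mathbb R^n$ be nonempty and compact. Put $\varphi^\uparrow(e)=\max_{v\in\partial^*\varphi}\langle v,e\rangle$. The set $\partial^*\varphi$ is an *upper semi-regular convexificator* of $\varphi$ at $0$ if

$$\limsup_{r\to0^+}\varphi(re)/r\le\varphi^\uparrow(e)\qquad\forall e\in\mathbb R^n.$$

It is *upper regular* if equality always holds.

**Proposition 1** *If $\varphi$ is Lipschitz near $0$, the inequality in Definition 2 is equivalent to $\varphi(w)\le\varphi^\uparrow(w)+o(\|w\|)$.*

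**Proof** The estimate clearly implies the inequality. If the estimate fails, there are $\delta>0$, $r_j\to0^+$ and unit vectors $e_j\to e$ with $\varphi(r_je_j)/r_j\ge\varphi^\uparrow(e_j)+\delta$. The Lipschitz property gives $\limsup_j\varphi(r_je)/r_j\ge\varphi^\uparrow(e)+\delta$. □

**Definition 3** A *datum* $\mathcal D$ is a list of nonempty compact sets

$$\partial^*F_r,\quad\partial^*g_j,\quad\partial^*(\pm h_j),\quad\partial^*(\pm G_i),\quad\partial^*(\pm H_i)$$

such that $\varphi^\downarrow:=-(-\varphi)^\uparrow\le\varphi^\uparrow$ for $\varphi=h_j,G_i,H_i$. A *realization* of $\mathcal D$ is a problem (MBPP), with the given $\Omega$, whose functions vanish at $0$ and have these sets as upper semi-regular convexificators. The datum is *compatible* if $0$ is a local weak efficient solution of some realization.

A *necessary condition in terms of convexificators* is a property of $(\mathcal D,\Omega)$ that holds whenever $0$ is a local weak efficient solution of a realization. It is *complete* if it is equivalent to compatibility. Qualifications of Abadie type refer to the actual feasible set, so they are not properties of $(\mathcal D,\Omega)$.

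For a datum, define
$$\theta=\max_{r,j}\{F_r^\uparrow,g_j^\uparrow\}.$$
Let $c^\uparrow$ and $c^\downarrow$ be obtained from the formula for $c$ by replacing every function $\varphi$ by $\varphi^\uparrow$ and $\varphi^\downarrow$, respectively. By Proposition 1, every realization satisfies

$$F_r\le F_r^\uparrow+o(\|w\|),\quad g_j\le g_j^\uparrow+o(\|w\|),\quad c_k^\downarrow-o(\|w\|)\le c_k\le c_k^\uparrow+o(\|w\|).\tag{2.1}$$

**Definition 4** The set $\Omega$ is *modelled on* a closed cone $X$ if there is a homeomorphism $\Theta$ from a neighborhood of $0$ in $X$ onto a neighborhood of $0$ in $\Omega$ with $\Theta(e)=e+o(\|e\|)$. It is *polyhedral to first order* if, in addition, $X$ is a finite union of convex polyhedral cones.

This holds for linear and convex quadratic lower level problems in which $x$ enters the linear cost and the right-hand side affinely, since $\Omega$ is then a finite union of polyhedra (Robinson 1981). It also holds if $S$ is single-valued and continuous with $S(x)=S'(x)+o(\|x\|)$ for a continuous, positively homogeneous, piecewise linear map $S'$. In that case take $\Theta(x,S'(x))=(x,S(x))$.

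All simplicial complexes below are finite and are identified with their polyhedra. We use the sphere $\mathbb S^{m-1}=\operatorname{bd}[-1,1]^m$ with its barycentric triangulation, whose vertices are the nonzero vectors in $\{-1,0,1\}^m$. Each of its simplices lies in a closed orthant, and on each simplex some coordinate is constantly $1$ or constantly $-1$.

A subcomplex $A\subset K$ is *full* if it contains every simplex of $K$ whose vertices lie in $A$. A *weight* of $K$ is a nonzero vector $\xi\ge0$, indexed by the vertices, whose support is a simplex. Writing $\sigma(\xi)=\sum_i\xi_i$, it represents the point with barycentric coordinates $\xi/\sigma(\xi)$.

Let $A$ be full, and split $\xi=\xi_A+\xi_B$ according to whether the vertices lie in $A$. For $\varepsilon>0$, let $\pi_\varepsilon(\xi)\in K$ be the point represented by

$$\xi_A+\bigl(1-\sigma(\xi_A)/\varepsilon\bigr)^+\xi_B.\tag{2.2}$$

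This point depends continuously on $(\xi,\varepsilon)$. If $\sigma(\xi_A)\ge\varepsilon$ or $\xi_B=0$, it is the point of $A$ represented by $\xi_A$.

**Proposition 2** *Let $A\subset K$ be a subcomplex, and let $\zeta:A\to\mathbb S^{m-1}$ and $u:K\to\mathbb R^m\setminus\{0\}$ be continuous. If for each $e\in A$ there is $k$ with $\zeta_k(e)u_k(e)>0$, then $\zeta$ extends continuously to a map $K\to\mathbb S^{m-1}$.*

**Proof** The straight-line homotopy from $u|_A$ to $\zeta$ avoids $0$. Apply the homotopy extension property of $(K,A)$ and project radially. □

We quote the following results.

**Proposition 3** *Consider the problem of deciding, for complexes $A\subset K$ and a simplicial map from $A$ to a fixed triangulated sphere of dimension $k$, whether the map extends continuously over $K$.*

- (i) (Čadek et al. 2014) *For every even $k\ge2$, this problem is undecidable.*
- (ii) (Vokřínek 2017) *For every odd $k$, it is decidable.*
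- (iii) (Filakovský and Vokřínek 2020) *For $k\ge2$, it is decidable whether the given map is null-homotopic.*

For $k=1$, statement (ii) is a classical computation with first integral cohomology. For $k=0$, extendability is decided by inspecting connected components.

**Proposition 4** (Gopalan et al. 2009) *Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they are joined by a sequence of satisfying assignments that changes one variable at a time.*

## 3 Optimality conditions

For $\Lambda=(s,\mu,\lambda)$ with $s\ge0$, $\mu\ge0$ and $\lambda\in\mathbb R^m$, put

$$\mathcal L(w,\Lambda)=\sum_rs_rF_r^\uparrow(w)+\sum_j\mu_jg_j^\uparrow(w)+\sum_{k\in I_m}\bigl(\lambda_k^+c_k^\uparrow(w)-\lambda_k^-c_k^\downarrow(w)\bigr).$$

This function depends only on the datum.

**Definition 5** A *multiplier field* is a continuous map $\Lambda=(s,\mu,\lambda)$ on $W\setminus\{0\}$, where $W$ is an open neighborhood of $0$ in $\Omega$, such that

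$$s\ge0,\qquad\mu\ge0,\qquad\|\Lambda\|_1=1,\qquad\mathcal L(w,\Lambda(w))\ge-o(\|w\|).$$

**Theorem 1** (Complete necessary condition) *For an arbitrary lower level problem and any datum $\mathcal D$, the following are equivalent:*

- (i) *$\mathcal D$ is compatible;*
- (ii) *there is a multiplier field;*
- (iii) *$0$ is a strict local solution of some realization of $\mathcal D$.*

**Proof** Clearly (iii) implies (i).

Assume (i), and take a realization for which $0$ is locally weak efficient. For small $w\in\Omega\setminus\{0\}$, set
$$s_r=(F_r(w)+\|w\|^2)^+,\qquad\mu_j=g_j(w)^+,\qquad\lambda=c(w).$$
This vector is nonzero, since otherwise $w$ would be feasible with all objectives negative. After normalization, it satisfies $\langle s,F\rangle+\langle\mu,g\rangle+\langle\lambda,c\rangle\ge-\|w\|^2$. Now (2.1) gives (ii).

Assume (ii). We first construct continuous functions on $W\setminus\{0\}$ and then replace them by Lipschitz functions.

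*Step 1.* Put $\eta(w)=\|w\|+\mathcal L(w,\Lambda(w))^-/\|w\|$. This function is positive, continuous, and tends to $0$ as $w\to0$. Choose $M$ with $c_k^\uparrow-c_k^\downarrow\le2M\|w\|$, and let $B=2+m(M+1)$. Shrink $W$ so that $B\eta\le1$, and write $\rho(w)=B\eta(w)\|w\|$. Define

$$\chi_k=\operatorname{med}\{-1,\lambda_k/\eta,1\},\qquad \tilde c_k=\frac{c_k^\uparrow+c_k^\downarrow}{2}+\chi_k\Bigl(\frac{c_k^\uparrow-c_k^\downarrow}{2}+\rho\Bigr).$$

Then $c_k^\downarrow-\rho\le\tilde c_k\le c_k^\uparrow+\rho$. Since $\lambda_k\chi_k\ge|\lambda_k|-\eta$, we also have

$$\lambda_k\tilde c_k\ge\lambda_k^+c_k^\uparrow-\lambda_k^-c_k^\downarrow+|\lambda_k|\rho-(M+1)\eta\|w\|.$$

Summing and using $\|\Lambda\|_1=1$, we obtain

$$\sum_rs_r(F_r^\uparrow+\rho)+\sum_j\mu_j(g_j^\uparrow+\rho)+\langle\lambda,\tilde c\rangle\ge\mathcal L+\rho-m(M+1)\eta\|w\|\ge\eta\|w\|>0.\tag{3.1}$$

*Step 2.* Let $\bar\eta(r)$ be the supremum of $\eta$ over $\{w\in W:0<\|w\|\le r\}$, with value $0$ if this set is empty. The function $\omega(r)=B\int_0^{2r}\bar\eta(\tau)\,d\tau$ is Lipschitz. It satisfies $\omega(r)=o(r)$ and $\omega(\|w\|)\ge\rho(w)$.

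The sets $P_k=\{\tilde c_k>0\}$ and $N_k=\{\tilde c_k<0\}$ are disjoint, are open in $\Omega$, and do not contain $0$. Hence
$$d_k(w)=\operatorname{dist}(w,\Omega\setminus P_k)-\operatorname{dist}(w,\Omega\setminus N_k)$$
is Lipschitz on $\mathbb R^n$, positive on $P_k$, negative on $N_k$, and satisfies $|d_k(w)|\le\|w\|$.

Set $F_r=F_r^\uparrow+\omega(\|\cdot\|)$ and $g_j=g_j^\uparrow+\omega(\|\cdot\|)$. For each of the one or two functions $\varphi$ that make up $c_k$, set

$$\varphi(w)=\operatorname{med}\{\varphi^\downarrow(w)-\omega(\|w\|),\,0,\,\varphi^\uparrow(w)+\omega(\|w\|)\}+\|w\|d_k(w).$$

These functions are locally Lipschitz, and they realize $\mathcal D$ by Proposition 1.

On $P_k$ we have $c_k^\uparrow+\omega>0$. All the medians involved are therefore nonnegative, and $c_k>0$. On $N_k$ we have $c_k^\downarrow-\omega<0$. At least one median is then nonpositive, and $c_k<0$. Thus a feasible $w\in W\setminus\{0\}$ has $\tilde c(w)=0$ and $g_j^\uparrow+\rho\le0$ for all $j$. By (3.1), some $F_r(w)$ is positive. This proves (iii). □

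In the classical situation the field can be taken constant. The necessity part of the next statement is a rule of the type proved by Halkin (1974) and Ioffe (1993).

**Corollary 1** *Let $p=0$, and let $\Omega$ be modelled on a convex cone $X$. Then $\mathcal D$ is compatible if and only if there is $(s,\mu,\lambda)\ne0$ with $s,\mu\ge0$ and*

$$0\in\sum_rs_r\operatorname{conv}\partial^*F_r+\sum_j\mu_j\operatorname{conv}\partial^*g_j+\sum_k\bigl[\lambda_k^+\operatorname{conv}\partial^*h_k+\lambda_k^-\operatorname{conv}\partial^*(-h_k)\bigr]+X^\circ.$$

**Proof** Such a multiplier satisfies $\mathcal L(\cdot,\Lambda)\ge0$ on $X$. After normalization it is a constant multiplier field.

Suppose that no such multiplier exists. For every $\epsilon\in\{\pm1\}^m$, strict separation gives $e_\epsilon\in X$ with $\theta(e_\epsilon)<0$ and $(\epsilon_kh_k)^\uparrow(e_\epsilon)<0$ for all $k$. Interpolate multilinearly to obtain $e:[-1,1]^m\to X$. By convexity, $\theta(e(\tau))<0$ everywhere, and $(\pm h_k)^\uparrow(e(\tau))<0$ on the facet $\tau_k=\pm1$.

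Take any realization and any small $r>0$. By (2.1) and the Poincaré–Miranda theorem, there is $\tau$ with $h(\Theta(re(\tau)))=0$. This point is feasible and has all objectives negative. □

Now assume that the convexificators are finite and that $\Omega$ is polyhedral to first order, with cone $X$. Put
$$c_k^0=\operatorname{med}\{c_k^\downarrow,0,c_k^\uparrow\}.$$
Thus $c_k^0>0$ exactly where $c_k^\downarrow>0$, and $c_k^0<0$ exactly where $c_k^\uparrow<0$. In other words, $c_k^0$ records the sign that the datum forces on $c_k$.

Let $E$ consist of $0$, the elements of the convexificators, and their negatives. Take any finite arrangement of linear hyperplanes that includes the coordinate hyperplanes, those describing the pieces of $X$, and the hyperplanes $(v-v')^\perp$ for distinct $v,v'\in E$. Each of $\theta,c_1^0,\dots,c_m^0$ has constant sign on every relatively open cell and is linear on its closure.

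The cells subdivide $\Sigma=X\cap\{\|e\|_1=1\}$ into polytopes. Pass to the barycentric subdivision. The vertices of each simplex are ordered by inclusion of the corresponding closed cells, and continuity gives the following property.

> **(O)** If one of $\theta,c_1^0,\dots,c_m^0$ is nonzero at a vertex of a simplex, it has the same sign at all later vertices.

Let $K$ be the full subcomplex on the vertices with $\theta<0$. Let $A\subset K$ be the full subcomplex on those that also have $c^0\ne0$. By (O), the assignment $v\mapsto\operatorname{sign}c^0(v)$ defines a simplicial map
$$\zeta_{\mathcal D}:A\to\mathbb S^{m-1},$$
which we call the *sign map*. Shrinking the barycentric coordinates outside $K$ to zero shows that $K$ is a deformation retract of $\Sigma\cap\{\theta<0\}$.

**Theorem 2** (Finite form of the complete condition) *Suppose that the convexificators are finite and that $\Omega$ is polyhedral to first order. Then $\mathcal D$ is compatible if and only if $\zeta_{\mathcal D}$ extends to a continuous map $K\to\mathbb S^{m-1}$. For $m=0$, this means $K=\emptyset$.*

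**Proof** Let $0$ be locally weak efficient for a realization, and put $u(e)=c(\Theta(re))$ for $e\in K$ and small $r>0$. Since $\theta<0$ on the compact set $K$, (2.1) shows that all objectives and inequality constraint functions are negative at $\Theta(re)$. Hence $u$ has no zero.

On a simplex of $A$, choose $k$ such that $c_k^0$ is nonzero at the first vertex. Say it is positive, the other case being symmetric. By (O), the $k$th component of $\zeta_{\mathcal D}$ equals $1$ on this simplex, and $c_k^\downarrow=c_k^0$ has a positive minimum there. By (2.1), $u_k>0$ on the simplex when $r$ is small. Proposition 2 gives the extension.

Conversely, let $\bar\zeta$ be an extension. For $e\in\Sigma$ with $\theta(e)<0$, let $\xi(e)$ be the vector of barycentric coordinates of $e$ at the vertices of $K$. It is a weight of $K$. With $M=\max_\Sigma\|c^0\|_1$, we claim that

$$\bigl\langle\bar\zeta(\pi_\varepsilon(\xi(e))),c^0(e)\bigr\rangle\ge-M\varepsilon\qquad\forall\varepsilon>0.\tag{3.2}$$

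If $\sigma(\xi_A)\ge\varepsilon$ or $\xi_B=0$, then $\pi_\varepsilon(\xi(e))$ belongs to $A$ and to the simplex carrying $e$. By (O), the two vectors in (3.2) lie in a common closed orthant, so their product is nonnegative.

Otherwise, the carrier of $e$ has a vertex in $K\setminus A$. By (O), all its vertices outside $K$ precede that vertex, so $c^0$ vanishes at them too. Only vertices of $A$ contribute to $c^0(e)$, and $\|c^0(e)\|_1\le M\sigma(\xi_A)\le M\varepsilon$. This proves (3.2).

For $e\in\Sigma$ and small $r>0$, define at the point $w=\Theta(re)$

$$s_i=(F_i^\uparrow(e)+r)^+,\qquad\mu_j=(g_j^\uparrow(e)+r)^+,\qquad\lambda=\theta(e)^-\,\bar\zeta(\pi_r(\xi(e))),$$

with $\lambda=0$ when $\theta(e)\ge0$. This vector is continuous in $w$ and nonzero. Normalize it to obtain $\Lambda$. Since $c^\downarrow\le c^0\le c^\uparrow$, (3.2) gives $\mathcal L(e,\Lambda)\ge-(1+M)r$. The functions $\mathcal L(\cdot,\Lambda)$ are positively homogeneous and uniformly Lipschitz, and $w=re+o(r)$. Thus $\Lambda$ is a multiplier field, and Theorem 1 applies. □

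For one equality constraint, the condition becomes a multiplier rule with a coupling between the pieces of $X$.

**Corollary 2** *In Theorem 2, let $b=1$ and $p=0$. Write $X=\bigcup_\nu X_\nu$ with finitely many convex polyhedral cones $X_\nu$, and put $U_\nu=X_\nu\cap\{\theta<0\}$. The following are equivalent:*

- (i) *$\mathcal D$ is compatible;*
- (ii) *no connected component of $\bigcup_\nu U_\nu$ meets both $\{h^\uparrow<0\}$ and $\{h^\downarrow>0\}$;*
- (iii) *there are signs $\epsilon_\nu$, with $\epsilon_\nu=\epsilon_{\nu'}$ whenever $U_\nu\cap U_{\nu'}\ne\emptyset$, such that*
$$0\in\operatorname{conv}\Bigl(\bigcup_r\partial^*F_r\cup\bigcup_j\partial^*g_j\cup\partial^*(\epsilon_\nu h)\Bigr)+X_\nu^\circ\qquad\forall\nu.$$

**Proof** A map from $A$ to $\mathbb S^0$ extends exactly when it takes at most one value within each component of $K$. So Theorem 2 gives the equivalence of (i) and (ii).

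By separation, the inclusion in (iii) says that $(\epsilon_\nu h)^\uparrow\ge0$ on $U_\nu$. The sets $U_\nu$ are convex and closed in their union. The components of the union are therefore obtained by joining sets that intersect. Hence (ii) and (iii) are equivalent. □

The coupling cannot be omitted, even if every piece has an M-stationarity multiplier.

**Example 1** Let the leader choose $(x_1,x_2,z,t)$, and let the follower respond with $y=x^+\in\mathbb R^2$. The objectives, represented by their gradients, are
$$F_1=2t-z,\qquad F_2=-2t-z,\qquad F_3=-(y_1-x_1)-(y_2-x_2).$$
Let $\partial^*h=-\partial^*(-h)$ consist of the gradients of $\ell_\pm=t-y_1+y_2\pm z$. Then

$$\tfrac34F_1+\tfrac14F_2-\ell_-=y_1-y_2,\qquad\tfrac14F_1+\tfrac34F_2+\ell_+=y_2-y_1.$$

On $\Omega$, these two expressions and $F_3$ are nonnegative for $x_2\le0$, for $x_1\le0$ and for $x\ge0$, respectively. Each involves only one member of every complementary pair $(y_i,y_i-x_i)$. So all four pieces have M-stationarity multipliers with $s\ne0$.

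Now take $z=1$ and $t=0$, and move $x$ along segments from $(2,-1)$ to $(-1,-1)$ to $(-1,2)$. All objectives stay negative. At the start $h^\uparrow=-1$, and at the end $h^\downarrow=1$. By Corollary 2, the origin is not locally weak efficient for any realization.

## 4 Applications to the completeness of multiplier rules

Throughout the constructions of this section, the lower level problem is

$$\text{Minimize}_y\ \|y-x\|^2\quad\text{subject to}\quad y\ge0,\tag{4.1}$$

with $x,y\in\mathbb R^N$. Its solution is $y=x^+$, which is equivalent to $y\ge0$, $y-x\ge0$, $y^T(y-x)=0$. The leader may have further variables that do not enter (4.1).

### 4.1 Realization of extension problems

Let $m\ge2$. Let $K$ be any complex, other than a simplex, whose vertices are the unit vectors of $\mathbb R^N$. Let $A$ be a full subcomplex, and let $\zeta:A\to\mathbb S^{m-1}$ be simplicial.

Define the linear map $L:\mathbb R^N\to\mathbb R^m$ to agree with $\zeta$ at the vertices of $A$ and to vanish at the other vertices. For a weight $\xi$ of $K$,

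$$L\xi=\sigma(\xi_A)\,\zeta\bigl(\xi_A/\sigma(\xi_A)\bigr),\tag{4.2}$$

where the right-hand side is read as $0$ if $\xi_A=0$.

Let $J$ range over the minimal subsets of $I_N$ that are not simplices of $K$. Take the linear objectives

$$F_0=-\sigma(y),\qquad F_J=\sum_{i\in J}(x_i-y_i).\tag{4.3}$$

When $y=x^+$, they are all negative exactly on the open set
$$U=\{x:\ x^+\ne0\text{ and every }J\text{ contains an }i\text{ with }x_i<0\}.$$
Note that $0\notin U$, and that $x^+$ is a weight of $K$ for every $x\in U$.

We define two data. Neither has upper level inequalities or complementarity pairs, and in both the objectives are represented by their gradients.

- The datum $\mathcal D_1$ has the objectives (4.3) and $\partial^*(\pm h_k)=\{\pm\nabla(Ly)_k\}$ for $k\in I_m$.
- The datum $\mathcal D_2$ has an additional leader variable $t\in\mathbb R^m$. Its objectives are (4.3) and $\pm20t_k-\sigma(y)$ for $k\in I_m$. Its equality constraints have the two-point convexificators
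$$\partial^*h_k=-\partial^*(-h_k)=\bigl\{\nabla\bigl[(Ly)_k-t_k\pm\tfrac12\sigma(y)\bigr]\bigr\}.$$

For $\mathcal D_2$, choose any one vector from each $\operatorname{conv}\partial^*h_k$. These vectors and the gradients of all $y_i$ and $y_i-x_i$ are linearly independent. Thus the linear independence constraint qualification for programs with equilibrium constraints holds for every such choice.

**Theorem 3** (Realization) *The following are equivalent:*

- (i) *$\zeta$ extends continuously over $K$;*
- (ii) *$\mathcal D_1$ is compatible;*
- (iii) *$\mathcal D_2$ is compatible.*

*If they hold, the origin is a global weak efficient solution, for the linear objectives above, of realizations of each of the following kinds:*

- (a) *a realization of $\mathcal D_1$ with $h=Ly+\psi(x)$, where $\psi$ is $C^\infty$ and vanishes to infinite order at $0$;*
- (b) *a realization of $\mathcal D_2$ with $h=\psi(y)-t$, where $\psi$ is piecewise linear;*
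- (c) *a realization of $\mathcal D_2$ with $h=\psi(y)-t$, where $\psi$ is Lipschitz and all the convexificators are upper regular.*

**Proof** Assume (ii) or (iii), and fix a realization for which $0$ is locally weak efficient. For $\xi\in K$, put $x_i=\xi_i-1/(2N)$, $y=x^+$ and, for $\mathcal D_2$, $t=0$. Some $\xi_i$ is at least $1/N$, and every $J$ contains an index with $\xi_i=0$. Hence $x\in U$.

Divide this point by $\sigma(y)$ and call the result $w(\xi)$. All the linear objectives are negative on the compact set $w(K)\subset\Omega$. By (2.1), the map $u(\xi)=h(rw(\xi))/r$ therefore has no zero on $K$ when $r$ is small.

If $\xi\in A$, the point $\xi'=y/\sigma(y)$ lies in the simplex carrying $\xi$. Some $\zeta_k$ is constantly $1$ or constantly $-1$ on that simplex. By (2.1) and (4.2), $|u_k(\xi)-\zeta_k(\xi')|\le\frac12+o(1)$, uniformly in $\xi$. So $u_k(\xi)\zeta_k(\xi)>0$, and Proposition 2 gives (i).

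Now let $\bar\zeta:K\to\mathbb S^{m-1}$ extend $\zeta$. It remains to construct (a), (b) and (c).

*Construction of (a).* For $x\in U$, put
$$\varepsilon(x)=\min_J\max_{i\in J}x_i^->0,\qquad\xi_i(x)=(x_i+\varepsilon(x))^+.$$
The support of $\xi(x)$ contains that of $x^+$ and contains no $J$. So $\xi(x)$ is a weight, and $\lambda(x)=\bar\zeta(\pi_{\varepsilon(x)}(\xi(x)))$ is continuous and nonzero on $U$.

If $Lx^+\ne0$, then $x_i>0$ for some vertex $i$ of $A$, so $\sigma(\xi_A(x))\ge\varepsilon(x)$. In this case both $\lambda(x)$ and a positive multiple of $Lx^+$ lie in the image under $\zeta$ of the simplex supporting $\xi_A(x)$. That image lies in a closed orthant. Therefore

$$\langle\lambda(x),Lx^+\rangle\ge0\qquad\forall x\in U.\tag{4.4}$$

Cover $U$ by countably many open balls $B_j\subset U$, with centers $x^j$, on which $\langle\lambda(x),\lambda(x^j)\rangle>0$. Choose $C^\infty$ functions $\beta_j$ that are positive on $B_j$, vanish elsewhere, and satisfy $\|\beta_j\|_{C^j}\le2^{-j}$. Then $\psi=\sum_j\beta_j\lambda(x^j)$ is $C^\infty$. It vanishes to infinite order at $0$, because $0\notin U$.

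On $U$ we have $\langle\lambda,\psi\rangle>0$. By (4.4), $Lx^++\psi(x)\ne0$ on $U$. Hence no feasible point makes all objectives negative.

*Construction of (b).* On $K$, define
$$\psi_0(\xi)=\max\{\sigma(\xi_A),\tfrac15\}\,\bar\zeta(\pi_{1/5}(\xi)).$$
Then $\|\psi_0\|_\infty\ge\frac15$. By (4.2), $\psi_0=L$ where $\sigma(\xi_A)\ge\frac15$, and $\|\psi_0-L\|_\infty\le\frac25$ on the rest of $K$.

By Tietze's theorem, extend $\psi_0-L$ to a continuous, compactly supported map on the hyperplane $\{\sigma=1\}$ with the same bound. Interpolate it on a fine triangulation. This gives a compactly supported piecewise affine map $\gamma$ with values in $Q=[-\frac12,\frac12]^m$ such that

$$\|L\xi+\gamma(\xi)\|_\infty\ge\tfrac1{10}\qquad\forall\xi\in K.\tag{4.5}$$

Put $\gamma(y)=\gamma(y/\sigma(y))$ if $\sigma(y)>0$, and $\gamma(y)=0$ otherwise. The map $\psi(y)=Ly+\sigma(y)\gamma(y)$ is continuous and piecewise linear with finitely many pieces, and $h=\psi(y)-t$ realizes $\mathcal D_2$.

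At a feasible point with all objectives negative, we would have $\sigma(y)>0$, $y/\sigma(y)\in K$ and $\|t\|_\infty<\sigma(y)/20$. Since $t=\psi(y)$, this contradicts (4.5).

*Construction of (c).* We let the map in (b) oscillate with the scale. The restriction of $\gamma$ to the unit sphere of $\mathbb R^N$ is Lipschitz. Let $K'$ be the radial projection of $K$ to this sphere. Call a map $\gamma'$ from the sphere to $Q$ *safe* if

$$\|Lv/\sigma(v)+\gamma'(v)\|_\infty\ge\tfrac1{20}\qquad\forall v\in K'.\tag{4.6}$$

Fix a unit vector $v_0$. If $v_0\notin K'$, put $Q_0=Q$. If $v_0\in K'$, put
$$Q_0=\{a\in Q:\|Lv_0/\sigma(v_0)+a\|_\infty\ge\tfrac1{10}\}.$$
In the second case $Q_0$ is a union of coordinate slabs of $Q$, with at least one nonempty slab for each coordinate. Nonempty slabs for different coordinates intersect. Since $m\ge2$, the set $Q_0$ is polygonally connected and meets every facet of $Q$. It contains $\gamma(v_0)$ by (4.5).

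In either case, choose a polygonal path $\ell:[1,2]\to Q_0$ that starts at $\gamma(v_0)$ and touches every facet of $Q$. Define

$$\Gamma(v,\tau)=\begin{cases}(1-\tau)\gamma(v)+\tau\gamma(v_0),&0\le\tau\le1,\\ \ell(\tau),&1\le\tau\le2.\end{cases}$$

By continuity, there is a neighborhood $V$ of $v_0$ such that every $\Gamma(\cdot,\tau)$ satisfies the inequality in (4.6) on $V\cap K'$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, supported in $V$ and equal to $1$ near $v_0$. Then $\Gamma(v,\tau\chi(v))$ is a Lipschitz deformation of $\gamma$ through safe maps. During this deformation, at every $v$ near $v_0$, each component takes both values $\pm\frac12$.

Finitely many of these smaller neighborhoods cover the sphere. Run the corresponding deformations forward and backward in succession, and repeat periodically. We obtain safe maps $\gamma_\tau$, $\tau\in\mathbb R$, that are jointly Lipschitz in $(\tau,v)$. For every $v$, each component of $\gamma_\tau(v)$ takes both values $\pm\frac12$ in every period. Set

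$$\psi(y)=Ly+\sigma(y)\,\gamma_{\log\|y\|}(y/\|y\|),\qquad\psi(0)=0.$$

The last factor is bounded and has local Lipschitz constant $O(1/\|y\|)$, while $\sigma(y)=O(\|y\|)$. So $\psi$ is Lipschitz. The upper and lower Dini derivatives of $\psi_k$ at $0$ in the direction $y$ are $(Ly)_k\pm\frac12|\sigma(y)|$. Hence the convexificators of $\pm h_k$ are upper regular. Weak efficiency follows from (4.6) as in (b). □

**Example 2** Let $K$ be a triangulated four-dimensional ball with full boundary $A$, and let $\zeta:A\to\mathbb S^2$ be a simplicial approximation of the Hopf map. This map does not extend over $K$. By Theorem 3, the origin is not locally weak efficient for any realization of $\mathcal D_1$ or $\mathcal D_2$. Yet $\zeta$ induces the zero map on all reduced homology groups. Here non-optimality is caused by the Hopf invariant.

### 4.2 Decidability and incompleteness

For fixed $b$ and $p$, the *compatibility problem* has as input a datum of finite sets of rational vectors and a finite union $X$ of rational convex polyhedral cones. It asks whether the datum is compatible when $\Omega$ is modelled on $X$. By Theorem 2, the answer depends only on this input. The dimension $n$ is not fixed.

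**Theorem 4** (Parity) *Fix $b,p\ge0$, and let $m=b+p$.*

- (i) *If $m$ is even or $m=1$, the compatibility problem is decidable.*
- (ii) *If $m\ge3$ is odd, it is undecidable, even for the lower level (4.1). For $p=0$, it is undecidable already on the data $\mathcal D_1$, and also on the data $\mathcal D_2$.*
- (iii) *For every $m\ge1$, it is PSPACE-hard for the lower level (4.1), with the datum as input.*

**Proof** (i) The arrangement, the pair $(K,A)$ and the sign map can be computed from the input. Apply Theorem 2 and Proposition 3(ii). For $m=0$, test whether $K$ is empty. For $m=1$, inspect its components.

For (ii) and (iii), we first take $p=0$.

(ii) Take an instance of Proposition 3(i) with $k=m-1$. For some fixed $j\ge1$, there is a simplicial homotopy equivalence from the $j$th barycentric subdivision of the target sphere to $\mathbb S^{m-1}$. Subdivide the instance $j$ times and compose with this equivalence. Then $A$ is full, and extendability is unchanged by the homotopy extension property. Add an isolated vertex so that $K$ is not a simplex. The data $\mathcal D_1$ and $\mathcal D_2$ are computable from the result, so Theorem 3 proves the claim.

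(iii) Take an instance of Proposition 4, with distinct satisfying assignments $\alpha,\beta\in\{\pm1\}^N$. We may assume that there is at least one clause and that no clause contains opposite literals. For a clause $C$, use the objective
$$F_C=-\sum_{i\text{ positive in }C}y_i-\sum_{i\text{ negated in }C}(y_i-x_i).$$

When $y=x^+$, all objectives are negative exactly on the open set $O$ of those $x$ whose nonzero signs already satisfy every clause. At a point of $O$, all completions of the sign vector are satisfying assignments, and they form a subcube. Conversely, the relatively open common facet of two adjacent satisfying orthants lies in $O$. So the components of $O$ correspond to those of the graph of satisfying assignments.

Let $\partial^*h_1=\{-\beta_i\nabla x_i:i\in I_N\}$ and $\partial^*(-h_1)=\{-\alpha_i\nabla x_i:i\in I_N\}$. Then
$$h_1^\downarrow=\min_i\alpha_ix_i\le\max_i(-\beta_ix_i)=h_1^\uparrow,$$
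because $\alpha_i=-\beta_i$ for some $i$. Moreover, $h_1^\downarrow>0$ exactly on the open orthant of $\alpha$, and $h_1^\uparrow<0$ exactly on that of $\beta$. For $m=1$, Corollary 2 shows that the datum is compatible exactly when $\alpha$ and $\beta$ lie in different components.

For $m>1$, add leader variables $z_2,\dots,z_m$ with $\partial^*(\pm h_k)=\{\pm\nabla z_k\}$. If the components differ, keep an optimal realization for $m=1$ and set $h_k=z_k$. Otherwise, choose a path $x(\tau_1)$ in $O$ from $\beta$ to $\alpha$, with $\tau_1\in[-1,1]$. For any realization and small $r>0$, the Poincaré–Miranda theorem applies to
$$\tau\mapsto h\bigl(r\,(x(\tau_1),\tau_2,\dots,\tau_m,x(\tau_1)^+)\bigr),\qquad\tau\in[-1,1]^m.$$
It gives a feasible point with all objectives negative. The reduction takes polynomial time, and PSPACE is closed under complement.

Finally, let $p>0$. In either construction, replace $p$ of the equations by complementarity pairs. In each pair, give $\pm G$ the convexificators of $\pm h_k$, and give $\pm H$ the gradients of $\mp F$, where $F$ is one of the linear objectives. On $\{\theta<0\}$ we have $H^\downarrow=H^\uparrow>0$, so the signs of $c^0$ do not change there. By Theorem 2, compatibility does not change. □

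**Corollary 3** (No complete multiplier rule) *Let $\mathcal R$ be a condition on finite rational data that an algorithm can test. Consider problems with lower level (4.1), linear objectives, and three equality constraints $\psi(y)-t=0$ with $\psi$ piecewise linear. Suppose that $\mathcal R$ is necessary for weak efficiency of the origin in these problems, for every choice of finite rational upper semi-regular convexificators. Then infinitely many data $\mathcal D_2$ satisfy $\mathcal R$, although the origin is not locally weak efficient for any of their realizations.*

*The same conclusion holds if $\mathcal R$ is assumed necessary only for Lipschitz $\psi$ and upper regular convexificators.*

**Proof** By Theorem 3(b), or by Theorem 3(c) in the second case, every compatible $\mathcal D_2$ with $m=3$ satisfies $\mathcal R$. If only finitely many incompatible ones did, then $\mathcal R$ together with a finite table would decide compatibility. This contradicts Theorem 4(ii). □

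**Remark 1** By Tarski (1951), an algorithm can test any condition that is computably written as a first-order formula over the real numbers. Corollary 3 therefore covers arbitrary semialgebraic sign restrictions, separate multipliers for all pieces or all directions, and any computably bounded number of coupled multipliers. Feasibility of the reference point in a Wolfe or Mond–Weir type dual, such as those of Su et al. (2021), is also a condition of this form.

If no constraint qualification is imposed, the obstruction is present for ordinary smooth programs as well.

**Corollary 4** *Consider single-level programs with one objective, inequality constraints, three equality constraints and complementarity constraints. No algorithm decides whether a given list of rational vectors is the list of gradients of such a program at a local minimizer where all constraint functions vanish. This holds both for $C^1$ data and for $C^\infty$ data.*

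**Proof** Take $m=3$ in Section 4.1. Prescribe the gradients of the objective $F_0$, the inequalities $g_J=F_J$, the equalities $h=Ly$, and the pairs $G=y$, $H=y-x$.

If $\zeta$ extends, take $h$ from Theorem 3(a) and $g_J=F_J+\exp(-\|w\|^{-2})$, with $g_J(0)=0$. Keep the other functions linear. A feasible point with $F_0<0$ would have $x\in U$, where $h\ne0$. So $0$ is a minimizer of a $C^\infty$ program with the prescribed gradients.

Conversely, suppose that $0$ is a local minimizer of a $C^1$ program with these gradients, and normalize its objective to vanish at $0$. The map $(G-H,G)$ has derivative equal to the identity at $0$. Compose the objective, $g$ and $h$ with its local inverse, and regard the components of $g$ as further objectives. The complementarity constraints become $y=x^+$. We obtain a realization of $\mathcal D_1$ for which $0$ is locally weak efficient, so $\zeta$ extends. The claim now follows from Theorems 3 and 4(ii). □

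**Remark 2** Theorem 4(ii) uses the fact that the nonconvex lower level graph is known. Suppose instead that $X$ is convex. This includes $\Omega=\mathbb R^n$, where every constraint of a single-level reformulation is known only through convexificators. Then $K$ is empty or contractible. For $m\ge3$ and $A\neq\emptyset$, Theorem 2 says that compatibility is equivalent to null-homotopy of the sign map. By Proposition 3(iii) and Theorem 4(i), the compatibility problem with convex $X$ is decidable for every $m$.

## 5 Conclusion

For (MBPP) with locally Lipschitz upper level data and a given lower level, a continuous field of multipliers is the strongest necessary condition obtainable from bounded upper semi-regular convexificators. For finite convexificators and a lower level that is polyhedral to first order, this condition is an extension problem for a map into a sphere. It is undecidable when the number of equality constraints and complementarity pairs is odd and at least three. Hence no algorithmically checkable stationarity concept is complete for this class.

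These results concern what can be inferred from first-order information. They do not say that optimality is undecidable for a fully specified piecewise linear problem with rational data. In our undecidable families the dimension grows with the instance, and we have not determined how small the leader's dimension can be.
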